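# A zero criterion for infinite divisibility, with applications to Laguerre-type and gamma tilted α-stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The moment generating function of an infinitely divisible distribution has no zeros in its open strip of convergence. We prove the converse for a class of distributions on the half-line, defined by a radial bound and a growth condition on the continued Laplace transform, and for their normal variance-mean and Poisson mixtures. The class contains all gamma distributions with a bounded random shape and all Laguerre-type exponentially tilted α-stable distributions. A moment identity then extends the criterion to the gamma tilted α-stable distributions with an arbitrary real exponent ν. Barndorff-Nielsen and Shephard conjectured that these distributions and their normal mixtures are infinitely divisible and self-decomposable. We show that they are self-decomposable for all values of the remaining parameters if and only if α ≤ 1/2 or ν ≤ 1. They are infinitely divisible whenever α ≤ 2/3 or ν ≤ 3, and neither constant can be increased. In all remaining cases, infinite divisibility is decided by the positions of finitely many zeros.

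**AMS 2000 subject classifications:** 60E07, 60E10, 62E15.

**Keywords and phrases:** Compound gamma distribution, gamma tilted α-stable distribution, generalized gamma convolution, infinite divisibility, normal variance-mean mixture, self-decomposability.

## 1. Introduction

A distribution is infinitely divisible if it is an $n$-fold convolution power for every $n$. An infinitely divisible distribution on $[0,\infty)$ is self-decomposable if its Lévy measure has the form $x^{-1}k(x)dx$ with $k$ nonincreasing. It is a generalized gamma convolution (GGC) if $k$ is also completely monotone. The first two properties decide whether a distribution can be the marginal of a Lévy process or of a stationary Ornstein–Uhlenbeck process. See Sato [17] and Bondesson [3].

There is a classical necessary condition. If $X$ is infinitely divisible and $\mathbb E[e^{sX}]$ is finite on an open interval, then this transform has no zeros in the vertical strip over that interval [17, Theorem 25.17]. In general the condition is not sufficient; see Lukacs [15].

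Let $S_\alpha$, with $\alpha\in(0,1)$, have Laplace transform $\exp\{-\lambda^\alpha\}$ and density $f_\alpha$. For $\beta>0$, let $S_{\alpha,\beta}$ have density proportional to $e^{-\beta x}f_\alpha(x)$. Favaro, Nipoti and Teh [7] introduced the Laguerre-type variable $S_{\alpha,\beta,n,\gamma}$, for $n\in\mathbb N_0$ and $\gamma\le0$. Its density is further tilted by the generalized Laguerre polynomial of degree $n$ and parameter $\gamma-n$, evaluated at $\beta x$. They proved that

$$S_{\alpha,\beta,n,\gamma}\overset{d}{=}S_{\alpha,\beta}+G_{T,\beta},\tag{1}$$

with independent summands. Here $G_{t,\beta}$ is a gamma variable with shape $t$ and rate $\beta$, with $G_{0,\beta}=0$. The random shape $T$ takes finitely many values in $[0,n]$, with probabilities expressed through generalized factorial coefficients.

Their main application, prompted by a remark of Devroye [6], was to sample the gamma tilted variable $Z_{\alpha,\beta,\nu}$, whose density is

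$$\frac{x^\nu e^{-\beta x}f_\alpha(x)}{L_\nu(\beta)},\qquad L_\nu(\lambda)=\int_0^\infty x^\nu e^{-\lambda x}f_\alpha(x)\,dx.\tag{2}$$

We allow every $\nu\in\mathbb R$. Up to scale and parametrization, these are the modified stable laws of Barndorff-Nielsen and Shephard [2]. They proposed these laws and their normal variance-mean mixtures for stochastic volatility modelling, and conjectured that both families are infinitely divisible and, indeed, self-decomposable.

For $\alpha=1/2$, (2) is the generalized inverse Gaussian density, and the conjecture holds by the work of Grosswald [10], Barndorff-Nielsen and Halgreen [1] and Halgreen [11]. The cases $\alpha\le1/2$ and $\nu\le1$ follow quickly from theorems of Bosch and Simon [5] and Bondesson [3, 4]. These results all rest on the GGC property. We shall see that this property fails in every other case.

Our main result, Theorem 1, states that the classical necessary condition is sufficient when the Laplace transform, apart from a stable factor, is *dominated* in the sense of (3) below. The same is true for the normal and Poisson mixtures of such a distribution. The theorem applies to $G_{T,\beta}$ for every bounded $T$, and hence to (1). It also leads to Theorem 2, which gives necessary and sufficient conditions for $Z_{\alpha,\beta,\nu}$ to be infinitely divisible, self-decomposable or a GGC. In particular, both parts of the conjecture are false in general, and they fail on different sets of parameters.

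The proof of Theorem 1 uses a reflection argument of the kind that Michelen and Sahasrabudhe [16] used to derive central limit theorems from zero-free sectors. Here reflection produces a Stieltjes function, from which the Lévy measure can be read off.

Section 2 contains the criterion and its application to (1). Section 3 treats the gamma tilted distributions.

## 2. Main result

Write $\Omega=\mathbb C\setminus(-\infty,0]$ and $\mathbb H=\{\lambda:\operatorname{Re}\lambda>0\}$. Powers are principal, and $C$ denotes a constant that may change from line to line.

We call a function $M$ *dominated* if it is analytic in $\Omega$, positive and nonincreasing on $(0,\infty)$, and satisfies

$$|M(\lambda)|\le M(|\lambda|)\quad(\lambda\in\Omega),\qquad |\log M(r)|\le C(r^2+r^{-2})\quad(r>0).\tag{3}$$

For a nonnegative random variable $S$ and $b\in\mathbb R$, let $N_b(S)$ be conditionally normal with mean $bS$ and variance $S$. For $\kappa>0$, let $P_\kappa(S)$ be conditionally Poisson with mean $\kappa S$.

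**Theorem 1.** *Let $M$ be dominated, and let $\alpha\in(0,1)$, $\beta>0$ and $\theta\ge0$. Suppose that $S\ge0$ satisfies*

$$\mathbb E[e^{-uS}]=\frac{L(\beta+u)}{L(\beta)}\quad(u>-\beta),\qquad L(\lambda)=e^{-\theta\lambda^\alpha}M(\lambda).$$

*(i) $S$ is infinitely divisible if and only if $M$ has no zero in $\mathbb H$. In that case its Lévy density is $x^{-1}e^{-\beta x}k(x)$, where*

$$k(x)=\frac{\theta\alpha\,x^{-\alpha}}{\Gamma(1-\alpha)}+a+\int_{[0,\infty)}\frac{1-\cos xy}{y^2}\,\rho(dy),\tag{4}$$

*with $a$ and $\rho$ given by (5) below.*

*(ii) $N_b(S)$ is infinitely divisible if and only if $M$ has no zero in the parabolic region*

$$\{\lambda:(\operatorname{Im}\lambda)^2<2(2\beta+b^2)\operatorname{Re}\lambda\}.$$

*(iii) $P_\kappa(S)$ is infinitely divisible if and only if $M$ has no zero in the disc*

$$\{\lambda:|\lambda|^2<2(\beta+\kappa)\operatorname{Re}\lambda\}.$$

Here and below, integrands are extended to $y=0$ by continuity. All three parts come from the following lemma.

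**Lemma 1.** *If $M$ is dominated and has no zero in $\mathbb H$, then there are $a\ge0$ and a positive measure $\rho$, with $\int(1+y^2)^{-1}\rho(dy)<\infty$, such that*

$$-\frac{\lambda M'(\lambda)}{M(\lambda)}=a+\int_{[0,\infty)}\frac{\rho(dy)}{\lambda^2+y^2},\qquad\lambda\in\mathbb H.\tag{5}$$

*Proof.* Fix $\tau\in(0,\pi/2)$ and consider the analytic function

$$F(\lambda)=\frac{M(e^{-2i\tau}\lambda)}{M(\lambda)},\qquad 0\le\arg\lambda\le\tau.$$

On the ray $\arg\lambda=0$ we have $|F|\le1$ by (3). On the ray $\arg\lambda=\tau$ the numerator is the conjugate of the denominator, so $|F|=1$.

The function $\log M(r/2)-\log|M(\lambda)|$ is nonnegative and harmonic in $\{\lambda\in\mathbb H:r/2<|\lambda|<2r\}$. By Harnack's inequality and scaling, there is a constant $C_\tau$ such that, for $0\le\varphi\le\tau$,

$$\log|F(re^{i\varphi})|\le\log M(r/2)-\log|M(re^{i\varphi})|\le C_\tau\{\log M(r/2)-\log M(r)\}.$$

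The right-hand side is at most $C(r^2+r^{-2})$. In the variable $\log\lambda$ the sector is a strip of width $\tau$, and $2<\pi/\tau$. The Phragmén–Lindelöf principle therefore gives $|F|\le1$ throughout the sector.

Put $h(r,\varphi)=\log|M(re^{i\varphi})|$. We have shown that $h(r,2\tau-\varphi)\le h(r,\varphi)$ for $0\le\varphi\le\tau$. Letting $\varphi\uparrow\tau$ gives $\partial_\varphi h(r,\tau)\le0$.

Now $\partial_\varphi h=\operatorname{Im}s$, where $s(\lambda)=-\lambda M'(\lambda)/M(\lambda)$. Since $\tau$ was arbitrary, $\operatorname{Im}s\le0$ in the first quadrant. Thus $w\mapsto s(\sqrt w)$ is analytic in $\Omega$, is nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. These properties characterize Stieltjes functions [19, Chapter 7], and (5) is the Stieltjes representation. □

*Proof of Theorem 1.* The moment generating functions of $S$, $N_b(S)$ and $P_\kappa(S)$ at $t$ equal $L(\lambda)/L(\beta)$, where respectively

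$$\lambda=\beta-t,\qquad \lambda=\frac{c^2-(t+b)^2}{2},\qquad \lambda=\beta+\kappa-\kappa e^t,$$

and $c=(2\beta+b^2)^{1/2}$. They converge in the strips $\operatorname{Re}t<\beta$, $|\operatorname{Re}t+b|<c$ and $\operatorname{Re}t<\log(1+\beta/\kappa)$.

The images of these strips are the three regions of the theorem, except for the centre of the disc, where $M>0$. For the second region, note that $t+b=x+iy$ gives

$$2c^2\operatorname{Re}\lambda-(\operatorname{Im}\lambda)^2=(c^2-x^2)(c^2+y^2).$$

This proves that the three conditions are necessary.

For sufficiency, the factor $e^{-\theta\lambda^\alpha}$ contributes in each case the transform of an infinitely divisible distribution, by subordination. It remains to treat the factor $M$.

*Part (i).* The Laplace transform of $(1-\cos xy)/y^2$, as a function of $x$, is $1/\{\lambda(\lambda^2+y^2)\}$. By Lemma 1, $-L'/L$ is therefore the Laplace transform of the nonnegative function (4). Integration gives

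$$\frac{L(\beta+u)}{L(\beta)}=\exp\Big\{-\int_0^\infty(1-e^{-ux})\,\frac{e^{-\beta x}k(x)}{x}\,dx\Big\}.$$

For the other two parts we change variables. Suppose that $\ell:\Omega\to\Omega$ is analytic, positive and increasing on $(0,\infty)$, and that

$$|\ell(\zeta)|\ge\ell(|\zeta|),\qquad C^{-1}\min(r,1)\le\ell(r)\le Cr.\tag{6}$$

Then $M\circ\ell$ is dominated, because $|M(\ell(\zeta))|\le M(|\ell(\zeta)|)\le M(\ell(|\zeta|))$.

*Part (ii).* Write $\lambda=(c^2-\sigma^2)/2$ and $\zeta=\cos(\pi\sigma/2c)$. The product formula for the cosine gives

$$\zeta=\Xi(\lambda):=\prod_{j\ge1}\frac{\{(2j-1)^2-1\}c^2+2\lambda}{(2j-1)^2c^2}.$$

The strip $|\operatorname{Re}\sigma|<2c$, with $\sigma$ and $-\sigma$ identified, is mapped bijectively onto $\mathbb C\setminus(-\infty,-1]$. Hence $\lambda=\ell(\zeta)$ is analytic on the latter domain. It belongs to $(-\infty,0]$ only when $\zeta\in(-1,0]$, so $\ell$ maps $\Omega$ into $\Omega$.

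The entire function $\Xi$ has nonnegative Taylor coefficients, with $\Xi(0)=0<\Xi'(0)$. In particular $|\zeta|\le\Xi(|\ell(\zeta)|)$, and (6) follows. Moreover, $\zeta\in\mathbb H$ exactly when $|\operatorname{Re}\sigma|<c$. By hypothesis, $M\circ\ell$ thus has no zero in $\mathbb H$.

Apply Lemma 1 to $M\circ\ell$ and put $K(\sigma)=\log M((c^2-\sigma^2)/2)$. For $0<\sigma<c$ we obtain

$$K'(\sigma)=\frac{\pi}{2c}\tan\Big(\frac{\pi\sigma}{2c}\Big)\Big\{a+\int\frac{\rho(dy)}{\zeta^2+y^2}\Big\}.\tag{7}$$

Define $\eta=\eta(y)$ by $y=\sinh(\pi\eta/2c)$. A classical integral [9, Section 3.981] reads

$$\int_0^\infty\frac{\sinh\sigma x}{\sinh cx}\cos\eta x\,dx=\frac{\pi}{2c}\,\frac{\sin(\pi\sigma/c)}{\cos(\pi\sigma/c)+\cosh(\pi\eta/c)}=\frac{\pi}{2c}\tan\Big(\frac{\pi\sigma}{2c}\Big)\frac{\zeta^2}{\zeta^2+y^2}.$$

Subtract this identity from its case $\eta=0$ and substitute in (7). By Tonelli's theorem,

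$$K(\sigma)-K(0)=\int_0^\infty\frac{\cosh\sigma x-1}{x\sinh cx}\Big\{a+\int\frac{1-\cos(\eta(y)x)}{y^2}\rho(dy)\Big\}dx.$$

The expression in braces is nonnegative. So $e^{K(\sigma)-K(0)}$, for $|\sigma|<c$, is the moment generating function of a symmetric infinitely divisible distribution. Since $|b|<c$, its exponential tilt $e^{K(t+b)-K(b)}$ is also the transform of an infinitely divisible distribution. This is the required factor.

*Part (iii).* Put $m=\beta+\kappa$, $\lambda=m(1-\xi)$ and $\zeta=(1-\xi)/(1+\xi)$. Then $\lambda=\ell(\zeta)=2m\zeta/(1+\zeta)$. This function maps $\Omega$ into $\Omega$, satisfies (6), and maps $\mathbb H$ onto the disc in (iii). Lemma 1 gives, for $0<\xi<1$,

$$\xi\frac{d}{d\xi}\log M(m(1-\xi))=\frac{2\xi}{1-\xi^2}\Big\{a+\int\frac{\rho(dy)}{\zeta^2+y^2}\Big\}.$$

Writing $y=\tan\psi$, we have

$$\frac{\xi}{1-\xi^2}\,\frac{1+y^2}{\zeta^2+y^2}=\frac{\xi(1+\xi)}{(1-\xi)(1-2\xi\cos2\psi+\xi^2)}=\sum_{j\ge1}\frac{\sin^2j\psi}{\sin^2\psi}\,\xi^j.$$

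All nonconstant Taylor coefficients of $\log M(m(1-\xi))$ are therefore nonnegative. On setting $\xi=\kappa e^t/m$, we see that $M(\lambda)/M(\beta)$ is the transform of a compound Poisson distribution. □

The first application concerns a gamma variable with an independent random shape.

**Corollary 1.** *Let $T\ge0$ be bounded or, more generally, satisfy $\log\mathbb E[e^{sT}]=O(e^{2s})$ as $s\to+\infty$. Then $G_{T,\beta}$ is infinitely divisible if and only if*

$$\mathbb E[e^{sT}]\ne0\qquad\text{whenever }|\operatorname{Im}s|<\pi/2.\tag{8}$$

*The Laguerre-type variable $S_{\alpha,\beta,n,\gamma}$ is infinitely divisible if and only if the variable $T$ in (1) satisfies (8).*

*Proof.* The function $M(\lambda)=\mathbb E[(\beta/\lambda)^T]$ is analytic in $\Omega$, nonincreasing on $(0,\infty)$, and satisfies $|M(\lambda)|\le M(|\lambda|)$. The growth condition in (3) follows from the hypothesis and from Jensen's inequality $M(r)\ge(\beta/r)^{\mathbb E[T]}$. Apply Theorem 1(i) with $\theta=0$ and with $\theta=1$. □

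For example, suppose that $T$ takes values in $[t,t+2]$. Then $\operatorname{Re}\mathbb E[e^{s(T-t-1)}]>0$ for $|\operatorname{Im}s|<\pi/2$, so $G_{T,\beta}$ is infinitely divisible. If instead $T$ takes exactly two values more than 2 apart, then (8) fails. This is a counterpart, for shape mixtures, of Kristiansen's theorem [14] that scale mixtures of gamma distributions with shape 2 are infinitely divisible. In particular, all Laguerre-type distributions with $n\le2$ are infinitely divisible.

## 3. Gamma tilted α-stable distributions

The decomposition (1) covers $Z_{\alpha,\beta,\nu}$ only when $\nu\in\mathbb N_0$. The criterion nevertheless holds for every real $\nu$.

**Theorem 2.** *Let $\alpha\in(0,1)$, $\nu\in\mathbb R$, $\beta>0$ and $Z=Z_{\alpha,\beta,\nu}$. Let $\mathcal Z$ be the set of zeros of $L_\nu$ in $\mathbb H$, which depends only on $(\alpha,\nu)$.*

*(i) The set $\mathcal Z$ is finite and contains no real point. The variable $Z$ is infinitely divisible if and only if $\mathcal Z$ is empty. With $\min\emptyset=\infty$, the variables $N_b(Z)$ and $P_\kappa(Z)$ are infinitely divisible if and only if, respectively,*

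$$2\beta+b^2\le\min_{\lambda\in\mathcal Z}\frac{(\operatorname{Im}\lambda)^2}{2\operatorname{Re}\lambda},\qquad \beta+\kappa\le\min_{\lambda\in\mathcal Z}\frac{|\lambda|^2}{2\operatorname{Re}\lambda}.$$

*(ii) The set $\mathcal Z$ is empty if $\alpha\le2/3$ or $\nu\le1+2/\alpha$. For each $\alpha>2/3$ it is nonempty for all sufficiently large $\nu$. For each $\nu>3$ it is nonempty for all $\alpha$ sufficiently close to 1.*

*(iii) $Z$ is a GGC if and only if $\alpha\le1/2$ or $\nu\le1$. If $\alpha>1/2$, $\nu>1$ and $\mathcal Z$ is empty, then there is $\beta^*(\alpha,\nu)\in(0,\infty)$ such that $Z$ is self-decomposable if and only if $\beta\ge\beta^*(\alpha,\nu)$.*

We first dispose of the range that follows from earlier work. A function is hyperbolically completely monotone (HCM) if it is a pointwise limit of functions $Cx^{p}\prod_j(1+x/t_j)^{-p_j}$, with $p\in\mathbb R$ and $C,t_j,p_j>0$. We use the following facts from [3, Chapters 5 and 6].

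- The HCM class is closed under products, pointwise limits and the shift $x\mapsto x+\beta$.
- An HCM density is the density of a GGC. This applies to $G_{t,1}^{-q}$ for $q\ge1$.
- A function is the Laplace transform of a GGC if and only if it is HCM and tends to 1 at the origin.

For $\alpha\le1/2$, the density $f_\alpha$ is HCM [5]. Hence so is (2), and $Z$ is a GGC.

For $\nu=1$, the function $L_1(\lambda)=\alpha\lambda^{\alpha-1}e^{-\lambda^\alpha}$ is HCM. For $\nu<1$, fractional integration of $L_1$ gives

$$L_\nu(\lambda)=\frac{\alpha\lambda^{\alpha-\nu}}{\Gamma(1-\nu)}\lim_{\varepsilon\downarrow0}\int_0^\infty e^{-\lambda^\alpha(1+v)^\alpha}\,v^{-\nu}(1+v)^{\alpha-1}e^{-\varepsilon v}\,dv.$$

The integral is proportional to the Laplace transform of $(1+V)S_\alpha$, where $V$ is independent of $S_\alpha$ and has an HCM density. Products of independent GGC variables are GGC [4]. Thus $L_\nu$ is HCM, and $Z$ is a GGC for all $\nu\le1$.

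In these cases $Z$ and its two mixtures are infinitely divisible, so $\mathcal Z$ is empty and Theorem 2 holds. In the remainder of its proof we assume that

$$\alpha>1/2,\qquad\nu>1.$$

### 3.1. A moment identity

Put $M_\nu(\lambda)=e^{\lambda^\alpha}L_\nu(\lambda)$, so that $M_\nu(\lambda)=\mathbb E[S_{\alpha,\lambda}^\nu]$ for $\lambda>0$. Define

$$\phi(v)=\frac{v}{\alpha\{(1+v)^{1/\alpha}-1\}}=\Big(\int_0^1(1+uv)^{1/\alpha-1}du\Big)^{-1}.$$

Since $0<1/\alpha-1<1$, the function $1/\phi$ is a Bernstein function. Hence $\phi^\nu$ is the Laplace transform of a positive random variable $Y_\nu$. All moments of $Y_\nu$ are finite, because $\phi$ is analytic at the origin. The next identity takes the place of (1).

**Proposition 1.** *For $\lambda>0$,*

$$M_\nu(\lambda)=\alpha^\nu\lambda^{\alpha-\nu}\,\mathbb E[(\lambda^\alpha+Y_\nu)^{\nu-1}]=\alpha^\nu\lambda^{-\nu(1-\alpha)}\,\mathbb E[(1+\lambda^{-\alpha}Y_\nu)^{\nu-1}].\tag{9}$$

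*Proof.* Let $z=\lambda^\alpha$. For $\operatorname{Re}\mu<0$ and $s\in\mathbb C$, put

$$J(\mu,s)=\frac1{\Gamma(-\mu)}\int_0^\infty v^{-\mu-1}\phi(v)^se^{-zv}\,dv.$$

Repeated integration by parts extends $J$ to an entire function of $(\mu,s)$. We have $J(\mu,\nu)=\mathbb E[(z+Y_\nu)^\mu]$ for $\operatorname{Re}\mu<0$, and hence for all $\mu$.

The variable $\lambda S_{\alpha,\lambda}$ has Laplace transform $e^{-zv(t)}$, where $v(t)=(1+t)^\alpha-1$. The inverse of $v(t)$ is $t(v)=v/\{\alpha\phi(v)\}$. For $\operatorname{Re}s<0$, one integration by parts gives

$$\mathbb E[(\lambda S_{\alpha,\lambda})^s]=\frac1{\Gamma(-s)}\int_0^\infty t^{-s-1}e^{-zv(t)}dt=\frac z{\Gamma(1-s)}\int_0^\infty t(v)^{-s}e^{-zv}dv=\alpha^szJ(s-1,s).$$

The first and last expressions are entire in $s$. Taking $s=\nu$ proves (9). □

*Proof of Theorem 2(i).* Formula (9) continues $M_\nu$ analytically to $\Omega$. Since $\nu>1$, its last expression is decreasing on $(0,\infty)$ and satisfies $|M_\nu(\lambda)|\le M_\nu(|\lambda|)$. By dominated convergence, uniformly in $\arg\lambda$,

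$$M_\nu(\lambda)\sim\alpha^\nu\mathbb E[Y_\nu^{\nu-1}]\,\lambda^{\alpha-\nu}\quad(\lambda\to0),\qquad M_\nu(\lambda)\sim\alpha^\nu\lambda^{-\nu(1-\alpha)}\quad(\lambda\to\infty).\tag{10}$$

Thus $M_\nu$ is dominated. It has finitely many zeros in $|\arg\lambda|\le3\pi/4$, and none on $(0,\infty)$. Apply Theorem 1 with $\theta=1$. □

### 3.2. Location of the zeros

Put $q=\alpha/(1-\alpha)>1$ and $\delta=(1-\alpha)\alpha^q$. Define $B$ on $(0,\infty)$ by

$$xf_\alpha(x)=e^{-\delta u}B(u),\qquad u=x^{-q}.\tag{11}$$

Recall that a nonnegative function on $(0,\infty)$ is a complete Bernstein function if it extends analytically to $\Omega$ with nonnegative imaginary part in the upper half-plane. This class is closed under composition and under mixtures with finite values. Its nonzero members have no zeros in $\Omega$. See [19, Chapters 6 and 7].

The analytic continuation of the stable density in the variable $u$ was studied by Fourati [8]. We prove the property that we need.

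**Lemma 2.** *$B$ is a complete Bernstein function.*

*Proof.* Let

$$\Phi(y)=\int_0^\infty e^{-t+yt^\alpha}dt=\sum_{j\ge0}\frac{\Gamma(1+\alpha j)}{j!}y^j,\qquad\omega=e^{i\pi(1-\alpha)}.$$

The series expansion of $f_\alpha$ (see Zolotarev [21]) can be written as

$$B(u)=\frac{e^{\delta u}}{2\pi i}\{\Phi(\omega u^{1-\alpha})-\Phi(\bar\omega u^{1-\alpha})\}.$$

This extends $B$ analytically to $\Omega$, and continuously to the closed upper half-plane. Laplace's method gives $\Phi(r^{1-\alpha})=O(\sqrt r\,e^{\delta r})$ as $r\to\infty$. Consequently $B$ is of exponential type, and $B(-r+i0)=O(\sqrt r)$. Since $\Phi$ has positive coefficients,

$$\operatorname{Im}B(-r+i0)=\frac{e^{-\delta r}}{2\pi}\{\Phi(r^{1-\alpha})-\operatorname{Re}\Phi(\omega^2r^{1-\alpha})\}\ge0.$$

By Kanter's representation [12], $S_\alpha^{-q}\overset d=G_{1,1}/A$, where $A\ge\delta$ is independent of $G_{1,1}$. Hence $B(u)=qu\,\mathbb E[Ae^{-u(A-\delta)}]$ for $u\in\mathbb H$, and

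$$|B(u)|\le\sqrt2\,B(\operatorname{Re}u),\qquad0\le\arg u\le\pi/4.$$

The asymptotic formula for $f_\alpha$ at the origin [21] says that $B(r)\sim C\sqrt r$ as $r\to\infty$. So $B(u)/\sqrt{u+i}$ is bounded in this sector. By the Phragmén–Lindelöf principle it is also bounded in $\pi/4\le\arg u\le\pi$, a sector of opening less than $\pi$.

Thus $\operatorname{Im}B$ is harmonic in the upper half-plane, is $O(|u|^{1/2})$ at infinity, and is nonnegative on the boundary. It is therefore nonnegative inside. □

The next proof factors a GGC transform out of a scale mixture. Wang [20] used a factorization of this kind to prove infinite divisibility of the positive powers of $S_\alpha$.

**Proposition 2.** *$L_\nu$ has no zero $\lambda\in\mathbb H$ with $|\arg\lambda|<\pi/q$.*

*Proof.* Let $W=G_{\nu,1}^{-q}$ and $y=\lambda^q$. By (11), for $\lambda>0$,

$$L_\nu(\lambda)=\Gamma(\nu)\lambda^{-\nu}\,\mathbb E[e^{-\delta yW}B(yW)].$$

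The variable $W$ is a GGC with left endpoint 0. Hence there is a positive measure $U$ such that

$$\mathbb E[e^{-sW}]=\exp\Big\{-\int\log(1+s/t)\,U(dt)\Big\}.$$

Let $\mathcal G$ be a gamma random measure with shape measure $U$ and unit rate. A comparison of Laplace transforms shows that the law of $W$, tilted by $e^{-\delta yW}$, is the law of $\int(t+\delta y)^{-1}\mathcal G(dt)$. Therefore

$$L_\nu(\lambda)=\Gamma(\nu)\lambda^{-\nu}\exp\Big\{-\int\log\Big(1+\frac{\delta y}t\Big)U(dt)\Big\}\;\mathbb E\Big[B\Big(\int\frac{y}{t+\delta y}\,\mathcal G(dt)\Big)\Big].$$

The integral against $\mathcal G$ is almost surely a complete Bernstein function of $y$. By Lemma 2, so is the last expectation. Both factors involving $y$ thus extend analytically, without zeros, to $y\in\Omega$. This corresponds to $|\arg\lambda|<\pi/q$. □

*Proof of Theorem 2(ii).* If $\alpha\le2/3$, then $q\le2$ and Proposition 2 covers all of $\mathbb H$.

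Suppose that $\nu\le1+2/\alpha$ and $0\le\arg\lambda<\pi/2$. The argument of $(\lambda^\alpha+Y_\nu)^{\nu-1}$ lies between $0$ and $\alpha(\nu-1)\arg\lambda<\pi$. Its expectation cannot vanish. By (9) and conjugation, $\mathcal Z$ is empty.

*Fixed $\alpha>2/3$ and large $\nu$.* Suppose that $\mathcal Z$ is empty along a sequence $\nu\to\infty$. Then $-L_\nu'/L_\nu$ is the Laplace transform of (4). It follows that

$$g_\nu(r)=\nu^{1/q}\,\mathbb E[Z_{\alpha,\,r\nu^{1+1/q},\,\nu}]$$

is completely monotone in $r>0$. By (11), $g_\nu(r)$ is the mean of the density proportional to

$$\exp\{\nu(\log x-rx-\delta x^{-q})\}\,\frac{B(\nu x^{-q})}{xB(\nu)}.$$

Since $B$ is positive, increasing and concave, $B(\nu x^{-q})/B(\nu)$ lies between $1$ and $x^{-q}$. By Laplace's method, $g_\nu(r)$ converges to the unique maximizer $g(r)$ of $\log x-rx-\delta x^{-q}$. Being a pointwise limit of completely monotone functions, $g$ is completely monotone, and so extends analytically to $\mathbb H$.

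The quantity $t=rg(r)$ satisfies $t^q(t-1)=y$, where $y=q\delta r^q$. For small $y>0$, Lagrange inversion gives

$$t=1+\sum_{j\ge1}(-1)^{j-1}\frac{\Gamma(qj+j-1)}{\Gamma(qj)\,j!}\,y^j.$$

The radius of convergence is $y_0=q^q/(q+1)^{q+1}$. The coefficients alternate in sign, so Pringsheim's theorem shows that $-y_0$ is a singular point. But $y=-y_0$ corresponds to $\arg r=\pi/q<\pi/2$, where $rg(r)$ is analytic. This is a contradiction.

*Fixed $\nu>3$ and $\alpha\uparrow1$.* Put $\mu=\nu-1>2$ and $\varepsilon=1/\alpha-1$. Expanding $\phi$ at the origin gives

$$\mathbb E[Y_\nu]=\frac{\nu\varepsilon}2,\qquad\operatorname{Var}(Y_\nu)=\frac{\nu\varepsilon(4-\varepsilon)}{12}.$$

Let $\tilde Y=Y_\nu/\mathbb E[Y_\nu^\mu]^{1/\mu}$. Then $\mathbb E[\tilde Y^\mu]=1$ and $\mathbb E[\tilde Y]\le\mathbb E[Y_\nu]/\mathbb E[Y_\nu^2]^{1/2}\to0$. Hölder's inequality gives $\mathbb E[\tilde Y^{\mu-1}]\to0$. For $\zeta\in\mathbb H$ and $y\ge0$,

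$$|(\zeta+y)^\mu-\zeta^\mu-y^\mu|\le C(|\zeta|^{\mu-1}y+|\zeta|y^{\mu-1}).$$

Hence $\mathbb E[(\zeta+\tilde Y)^\mu]\to\zeta^\mu+1$, locally uniformly in $\mathbb H$. By Hurwitz's theorem, the left-hand side has a zero that tends to $e^{i\pi/\mu}$. The argument of this zero is eventually less than $\alpha\pi/2$. By (9), it yields a zero of $L_\nu$ in $\mathbb H$. □

As a numerical illustration, take $\alpha=0.97$ and $\nu=4$. With $y=\alpha\lambda^\alpha$,

$$M_4(\lambda)=\lambda^{-4}y\,(y^3+0.18y^2+0.1263y+0.062727).$$

The nonreal roots are approximately $0.082\pm0.419i$, with arguments about $\pm1.38$, whereas $\alpha\pi/2\approx1.52$. So the Erlang tilted variable $S_{0.97,\beta,4,0}$ is not infinitely divisible for any $\beta$.

Whenever $\mathcal Z$ is nonempty, Theorem 2(i) shows that $N_b(Z)$ is still infinitely divisible for small $2\beta+b^2$. Kelker [13] found that a normal variance mixture can be infinitely divisible when its mixing distribution is not. Theorem 2(i) determines exactly when this happens in the modified stable family.

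### 3.3. Self-decomposability

*Proof of Theorem 2(iii).* If $\mathcal Z$ is nonempty, then $Z$ is not infinitely divisible, and so is not a GGC. Assume that $\mathcal Z$ is empty, and let $k$ be the function (4). It does not depend on $\beta$. By (5) and (10) we have $a=\nu(1-\alpha)$, so $k\ge\nu(1-\alpha)>0$.

We first show that $k$ is differentiable and that $k'$ is bounded above. Let $\lambda_1,\dots,\lambda_m$ be the zeros of $M_\nu$ in $|\arg\lambda|\le3\pi/4$, repeated according to multiplicity. They satisfy $\operatorname{Re}\lambda_j\le0$. The function

$$R(\lambda)=-\frac{M_\nu'(\lambda)}{M_\nu(\lambda)}+\sum_{j=1}^m\frac1{\lambda-\lambda_j}$$

is analytic in this sector. By (10) and Cauchy's estimates, $\lambda R(\lambda)$ is bounded there. Hence $R$ is the Laplace transform of

$$k_1(x)=\frac1{2\pi i}\int e^{\lambda x}R(\lambda)\,d\lambda,$$

where the contour follows the rays $\arg\lambda=\pm3\pi/4$ and passes to the right of the origin. Differentiation under the integral gives $|k_1'(x)|\le C/x$. Since

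$$k(x)=\frac{\alpha x^{-\alpha}}{\Gamma(1-\alpha)}+k_1(x)-\sum_je^{\lambda_jx},$$

we obtain

$$k'(x)\le-\frac{\alpha^2x^{-1-\alpha}}{\Gamma(1-\alpha)}+\frac Cx+\sum_j|\lambda_j|,$$

which is bounded above on $(0,\infty)$. Therefore $e^{-\beta x}k(x)$ is nonincreasing if and only if

$$\beta\ge\beta^*(\alpha,\nu):=\sup_{x>0}\frac{k'(x)}{k(x)},$$

and this supremum is finite.

Next we show that $\beta^*(\alpha,\nu)>0$. Suppose instead that $k$ is nonincreasing. Then

$$-\frac{\lambda L_\nu'(\lambda)}{L_\nu(\lambda)}=\int_0^\infty e^{-x}k(x/\lambda)\,dx$$

is nondecreasing in $\lambda$. So $\log\{\lambda^{\nu-\alpha}L_\nu(\lambda)\}$ is concave in $\log\lambda$. It has a finite limit as $\lambda\to0$, and must therefore be nonincreasing.

Put $c_\alpha=\alpha/\Gamma(1-\alpha)$ and $\Delta(x)=f_\alpha(x)-c_\alpha x^{-1-\alpha}$. The series for $f_\alpha$ gives $\Delta(x)=O(x^{-1-2\alpha})$ at infinity. Thus $\lambda^{\nu-\alpha}L_\nu(\lambda)\to c_\alpha\Gamma(\nu-\alpha)$ as $\lambda\to0$, and the monotonicity just obtained implies

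$$D(\lambda):=\int_0^\infty x^\nu e^{-\lambda x}\Delta(x)\,dx=L_\nu(\lambda)-c_\alpha\Gamma(\nu-\alpha)\lambda^{\alpha-\nu}\le0.$$

The inequality is strict for large $\lambda$. On the other hand, $x\Delta(x)$ is integrable because $1/2<\alpha<1$. Since $\nu>1$, Fubini's theorem gives

$$\frac1{\Gamma(\nu-1)}\int_0^\infty\lambda^{\nu-2}D(\lambda)\,d\lambda=\int_0^\infty x\Delta(x)\,dx=\lim_{\lambda\downarrow0}\alpha\lambda^{\alpha-1}(e^{-\lambda^\alpha}-1)=0.$$

This is a contradiction, so $\beta^*(\alpha,\nu)>0$.

Finally, suppose that $Z$ is a GGC. Then $e^{-\beta x}k(x)=\int e^{-tx}U(dt)$ for a positive measure $U$. Since $k$ is bounded at infinity, $U$ is carried by $[\beta,\infty)$. This makes $k$ nonincreasing, which we have just excluded. □

We can now say for which $(\alpha,\nu)$ the conjecture of Barndorff-Nielsen and Shephard holds in full.

**Corollary 2.** *For $\alpha\in(0,1)$ and $\nu\in\mathbb R$, the following are equivalent.*

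*(a) $Z_{\alpha,\beta,\nu}$ is self-decomposable for every $\beta>0$.*

*(b) $N_b(Z_{\alpha,\beta,\nu})$ is self-decomposable for every $\beta>0$ and $b\in\mathbb R$.*

*(c) $\alpha\le1/2$ or $\nu\le1$.*

*Proof.* Theorem 2 gives the equivalence of (a) and (c). Sato [18] proved that $N_b(S)$ is self-decomposable whenever $S$ is, so (a) implies (b). Conversely, $N_b(S)/b\to S$ in distribution as $b\to\infty$, and self-decomposability is preserved by scaling and by weak limits. □

Two finer questions are not settled here. For $\alpha>2/3$, we have not shown that the values of $\nu$ for which $\mathcal Z$ is empty form an interval. Outside the range (c), we have not determined all pairs $(\beta,b)$ for which $N_b(Z_{\alpha,\beta,\nu})$ is self-decomposable.
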